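# The Least Safety Margin under Noisy Output Feedback: Exact Order for Uncertain Two-Channel Systems in Normal Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety can be transferred from state feedback to output feedback by shrinking the safe set. We study the least margin that does this for all Lipschitz systems in normal form, of relative degree $n$ and without zero dynamics, whose matched uncertainty has its shape in a given compact family of convex sets. The shape in force may depend on the state, the input and a measured, arbitrarily varying external signal. The output noise is bounded by a small $\delta$.

For two channels and $n\ge2$, we determine this worst-case margin up to constant factors for every family, by a formula involving template polygons. Every exponent of $\delta$ between $1/(2n)$ and $1/n$ occurs, and we characterise the families for which the margin has the order $\delta^{1/n}$ of the estimation error. For $n=1$ and any number of channels, this happens exactly when the sets are polytopes cut out by one finite set of normals. Controllers are sampled, and need not be continuous or stabilising. The results extend from finite to infinite horizons if the state feedback must also tolerate an additive perturbation of the size of the margin.

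## I. Introduction

Safety certificates are usually computed for a controller that reads the whole state. Reachability analysis [1] and symbolic abstraction [2] both work in this setting, and often return controllers that are discontinuous and use all of the available input. The implemented controller reads only a noisy output. The usual remedy is to shrink the safe set before the computation, which raises the question of how much shrinking is unavoidable.

For systems in normal form, a high-gain observer recovers the trajectories of a stabilising state feedback [3]. Lesser and Abate [4] turn such recovery into a verification method, in which a bound on the distance between trajectories serves as the margin. They treat a single input, an exact model, a noiseless output and a Lipschitz feedback, which must be stabilising when the horizon is infinite. Their conclusions raise model uncertainty, output noise and non-Lipschitz controllers as further questions. With uncertainty and noise of size $\delta$, the best possible estimation error has order $\delta^{1/n}$ (see [5], [6]).

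More recent methods tighten a barrier or reachability condition using a bound on the estimation error [7]–[9]. They give sufficient conditions, and do not identify the least margin over all controllers. In differential games, the control with a guide of Krasovskii and Subbotin [10] makes discontinuous strategies robust, with a loss of the order of the square root of the state error.

The closest sharp result that we know is due to Rote [11], and concerns first-order pursuit at equal speeds with bounded position error. With Euclidean speed constraints the evader gains a distance of order $t^{1/3}$. With polyhedral constraints the gain stays bounded.

This work allows arbitrary convex uncertainty, which may change with the state, the input and the operating mode. *Our contributions are a) the exact order of the worst-case margin for every compact family of uncertainty sets, when there are two channels and $n\ge2$, and b) necessary and sufficient conditions for the margin to be proportional to the estimation error, both in that setting and for $n=1$ with any number of channels.* The second includes a converse to Rote's polyhedral theorem. We also show that any fixed actuator misalignment, however small, can raise the margin to the order of the square root of the estimation error.

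## II. Background

### A. Uncertain Systems in Normal Form

We consider

$$\dot x=Ax+Bf(x,u,v,d),\qquad y=x_1+w, \tag{1}$$

where $x=(x_1,\dots,x_n)$, $x_i\in\mathbb R^m$, and $(A,B)$ is the chain of integrators. Thus $\dot x_i=x_{i+1}$ for $i<n$, and $\dot x_n=f$. We call $m$ the number of channels.

The control $u$, the external signal $v$ and the disturbance $d$ are measurable, with values in compact metric spaces $\mathcal U,\mathcal V,\Omega$. The signal $v$ may be a mode or a reference. It is observed by the controller but chosen adversarially. The noise satisfies $|w(t)|\le\delta$. Norms are Euclidean, and $\mathbb B$ is the closed unit ball.

Fix a family $\mathcal D$ of nonempty compact convex subsets of $\mathbb R^m$ that is compact in the Hausdorff distance $d_H$. Let $\omega>0$ be the largest diameter of a member, and fix $L\ge0$ and $M\ge\omega+1$.

**Assumption 1.** The function $f$ is continuous, $L$-Lipschitz in $x$, and bounded by $M$. Every set $f(x,u,v,\Omega)$ is a translate of a member of $\mathcal D$. The safe set $\mathcal X$ is a compact subset of $M\mathbb B$. $\square$

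The conditions on $f$ matter only for $x\in M\mathbb B$, since $x$ can be replaced in $f$ by its projection onto that ball. For $f=b(x)+a(x)u+d$ the family consists of one set. Errors in $a$ produce sets that depend on $u$.

### B. Safety Verification Under Output Feedback

A *controller* has a period $h>0$, which may be arbitrarily short. On $[kh,(k+1)h)$ it determines $u(t)$ from the entire measurement history on $[0,kh]$ and from $v$ on $[0,t]$. The measurement is $x$ for state feedback and $y$ for output feedback. No continuity is required.

**Definition 1.** The safety-invariant set $\Delta(\mathcal X)$ consists of the initial states from which some state feedback keeps $x(t)\in\mathcal X$ on $[0,T]$, for all $v$ and $d$. The set $\Delta_\infty^\xi(\mathcal X)$ is defined in the same way on $[0,\infty)$, with an additional unknown disturbance $g$, $|g|\le\xi$, added to $f$. $\square$

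Write $\mathcal X\ominus\xi=\{x:x+\xi\mathbb B\subseteq\mathcal X\}$.

**Definition 2.** A margin $\xi>0$ is *sufficient* for $T<\infty$ if, for every system and safe set satisfying Assumption 1, a single output feedback keeps $x(t)\in\mathcal X$ on $[0,T]$ for all $x(0)\in\Delta(\mathcal X\ominus\xi)$ and all $v,d,w$. For $T=\infty$ we use $\Delta_\infty^\xi(\mathcal X\ominus\xi)$ instead. The infimum of the sufficient margins is $\xi^*(\delta)$. $\square$

As in [4], the margin is fixed before the state feedback problem is solved. It is a worst-case quantity, and a particular system may need less.

### C. Templates

Let $\sigma_D(q)=\sup_{a\in D}\langle q,a\rangle$ be the support function of $D$, and put

$$J_D(q_+,q_-)=\sigma_D(q_+)+\sigma_D(q_-)-\sigma_D(q_++q_-).$$

We use [12] for standard facts on convex sets. Following the usage in verification [13], a *template* is a finite set $\mathcal P$ of unit vectors, and

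$$D^{\mathcal P}=\{a:\langle p,a\rangle\le\sigma_D(p)\text{ for all }p\in\mathcal P\}.$$

The template is *exact* if $D^{\mathcal P}=D$ for every $D\in\mathcal D$.

In the plane, we require templates to contain the eight directions at multiples of $\pi/4$. Number the directions $p_i$ cyclically, and let $\phi_i$ be the angle from $p_i$ to $p_{i+1}$. Intersecting consecutive support lines shows that the edge of $D^{\mathcal P}$ with normal $p_i$ has length

$$\lambda_i(D)=J_D\!\left(\frac{p_{i+1}}{\sin\phi_i},\frac{p_{i-1}}{\sin\phi_{i-1}}\right). \tag{2}$$

Define

$$\ell_i=\max_{D\in\mathcal D}\lambda_i(D),\qquad \epsilon(\mathcal P)=\max_{D\in\mathcal D}d_H(D^{\mathcal P},D).$$

Suppose two support lines, with normals at an angle $0<\phi\le\pi/4$, meet at $o$ and touch $D$ at $a$ and $a'$. The triangle $aoa'$ has angle $\pi-\phi$ at $o$, so

$$|o-a|\le|a-a'|,\qquad \operatorname{dist}(o,D)\le|o-a|\sin\phi, \tag{3}$$

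and likewise for $a'$. In particular, $\ell_i\le2\omega$ and $\epsilon(\mathcal P)\le\omega\max_i\sin\phi_i$.

**Problem 1.** Given $\mathcal D$,

1. determine the order of $\xi^*(\delta)$ as $\delta\to0$;
2. decide when it equals the order $\delta^{1/n}$ of the estimation error. $\square$

## III. Main Results

Throughout, $\tau=\delta^{1/n}$, $\alpha=1-1/n$, and $\delta$ is sufficiently small. Unless stated otherwise, the threshold on $\delta$ and the positive constants $c,C$ depend only on $n,m,L,M,T,\omega$. The symbol $\asymp$ denotes equality up to constant factors.

### A. The Order of the Least Margin

**Theorem 1.** Let $m=2$, $n\ge2$ and $0<T\le\infty$. For every family $\mathcal D$ as above, the margin of Definition 2 satisfies $c\Psi(\delta)\le\xi^*(\delta)\le C\Psi(\delta)$, where

$$\Psi(\delta)=\inf_{\mathcal P}\Big\{\epsilon(\mathcal P)+\delta^{1/n}\sum_i\ell_i^{\,1-1/n}\Big\}. \qquad\square \tag{4}$$

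The second term has a simple meaning. The two ends of an edge of length $\ell$ cannot be told apart for a time $(\delta/\ell)^{1/n}$. During that time they separate $x_n$ by $\delta^{1/n}\ell^\alpha$. The theorem says that these costs add over the directions of the template.

Let $\ell(p)$ be the greatest length of a face with outer unit normal $p$ among the members of $\mathcal D$.

**Corollary 1.** In the setting of Theorem 1, $\xi^*(\delta)=O(\delta^{1/n})$ if and only if the straight edges of each member account for its whole perimeter and $\sum_p\ell(p)^{1-1/n}<\infty$. Otherwise $\xi^*(\delta)/\delta^{1/n}\to\infty$. $\square$

**Theorem 2.** Let $m,n\ge1$ and $0<T\le\infty$.

- (a) Always $c\delta^{1/n}\le\xi^*(\delta)\le C\delta^{1/(2n)}$.
- (b) If $\mathcal D$ has an exact template, then $\xi^*(\delta)=O(\delta^{1/n})$, with a constant that also depends on the template.
- (c) If $n=1$ and $\mathcal D$ has no exact template, then $\xi^*(\delta)/\delta\to\infty$. $\square$

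The upper bounds in (a) and (b) adapt [10] and [11], and part (c) is the converse to (b). For $m=1$ an exact template always exists, so the dependence on geometry appears only with several channels.

### B. Transfer of Safety Through a Model

We first need a rough state estimate. For $t\in[k\tau,(k+1)\tau)$ with $k\ge n$, interpolate $y$ at the last $n$ multiples of $\tau$ by a polynomial of degree less than $n$. Let $\tilde x(t)$ collect its derivatives of orders $0,\dots,n-1$. At the nodes, $y$ differs from the Taylor polynomial of $x_1$ at $t$, of degree $n-1$, by at most $C\tau^n$. Rescaling time by $\tau$ therefore gives

$$|x(t)-\tilde x(t)|\le\eta:=C\tau .$$

The set $F_t=f(\tilde x(t),u(t),v(t),\Omega)$ is known to the controller, and $\dot x_n\in F_t+L\eta\mathbb B$.

A *tracker* runs on its own clock, starting at $0$, with a period $h$ that divides $\tau$. At time $kh$ it selects a vector $\pi_k$ from the past of $y$, $\tilde x$ and $F$. Until the next instant, $\hat a(t)$ is any maximiser of $\langle\pi_k,\cdot\rangle$ on $F_t$. Put

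$$Z(t)=\tilde x_n(0)+\int_0^t\hat a .$$

The tracker has *error* $\rho$ if it guarantees $|x_n-Z|\le\rho$ on $[0,T]$, whatever the inputs. When $T=\infty$ we require this only on $[0,2]$.

**Lemma 1.** If a tracker has error $\rho$, then $C(\rho+\tau)$ is a sufficient margin. $\square$

*Proof.* We use a guide, as in [10]. Apply any input until $t_0=n\tau$. On this interval $|x(t)-x(0)|\le C\tau$, so safety is preserved.

At $t_0$, choose $\hat x(t_0)\in\Delta(\mathcal X\ominus\xi)$ within $C\tau$ of $\tilde x(t_0)$. Such a point exists, because $x(0)$ is one. Start the tracker and the model

$$\dot{\hat x}=A\hat x+Bf(\hat x,u,v,\hat d).$$

Here $u$ is produced by a state feedback that is safe from $\hat x(t_0)$ and reads $\hat x$. The value $\hat d$ is a Borel selection of a maximiser of $\langle\pi_k,f(\tilde x,u,v,\cdot)\rangle$, so that $\hat a=f(\tilde x,u,v,\hat d)$. The same $u$ is applied to (1). This defines an output feedback of period $h$.

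The model is driven by an admissible disturbance, so it stays in $\mathcal X\ominus\xi$. The difference $e=x-\hat x$ obeys

$$\dot e=Ae+B(\dot x_n-\hat a)+B\big(\hat a-f(\hat x,u,v,\hat d)\big). \tag{5}$$

Every integral of the second term has norm at most $2\rho$. The third term has norm at most $L(|e|+\eta)$. Gronwall's inequality gives $|e|\le C(\rho+\tau)$, which settles the finite horizon.

For $T=\infty$, choose $\hat x(t_0)$ in $\Delta^\xi_\infty(\mathcal X\ominus\xi)$ and restart the tracker every $\lceil1/\tau\rceil\tau$ time units. On $[k\tau,(k+1)\tau)$, add to the model the disturbance $g=\Gamma(\tilde x-\hat x)(k\tau)$. The gain $\Gamma$ acts on each channel separately and places all poles of $A-B\Gamma$ at $-\lambda$. The transfer functions $s^{i-1}/(s+\lambda)^n$, $1\le i\le n$, have impulse responses of $L^1$ norm $O(1/\lambda)$. We can therefore fix $\lambda$, independently of $\delta$, so that

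$$L\int_0^\infty\|e^{(A-B\Gamma)t}B\|\,dt\le\tfrac12 .$$

Equation (5) now holds with $A-B\Gamma$ in place of $A$ and with the extra term $B(\Gamma e-g)$. Let $E$ be the supremum of $|e|$ up to any finite time. Since $|\dot e|\le C(1+E)$, the extra term is at most $C\tau(1+E)$. In the variation of constants formula, the second term of (5) contributes at most $C\rho$, by integration by parts on each restart interval. Hence

$$E\le \tfrac12E+C(\rho+\tau)+C\tau E .$$

It follows that $|e|$ and $|g|$ are at most $C(\rho+\tau)$ for all time, whatever $u$ is. For $\xi$ of this size the model is admissibly disturbed, and $x$ is safe. ∎

**Lemma 2.** The tracker with $h=\tau$ and $\pi_k=(\tilde x_n-Z)(kh)$ has error $C\sqrt\tau$. If an exact template exists, it has error $O(\tau)$. $\square$

*Proof.* Let $e=x_n-Z$. On each sampling interval, $|e-\pi_k|\le\eta_1:=\eta+2M\tau$. Also $\dot e=r+r'$, where $r\in F_t-\hat a$ and $|r'|\le L\eta$. Since $\langle\pi_k,r\rangle\le0$,

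$$\tfrac12\tfrac{d}{dt}|e|^2\le\omega\eta_1+L\eta|e|.$$

This gives the first claim.

With an exact template, the edges of all the $F_t$ have their directions in one finite symmetric set $\mathcal E$ of unit vectors. The point $\hat a$ is a convex combination of maximising vertices, and the tangent cone at a vertex is generated by its edges. Thus $r$ is a nonnegative combination of vectors $s\in\mathcal E$ with $\langle\pi_k,s\rangle\le0$, and hence with $\langle e,s\rangle\le\eta_1$.

We use a Lyapunov function of the type known from polyhedral hysteresis [14]. Let $W$ range over the subspaces spanned by subsets of $\mathcal E$, including $\{0\}$. Let $\vartheta$ be the least nonzero value of $\operatorname{dist}(s,W)$ with $s\in\mathcal E$. Put $\gamma_0=0$, $\gamma_{j+1}^2=\gamma_j^2+(2+\gamma_j)^2/\vartheta^2$, and

$$\Phi(e)=\max_W\big[\operatorname{dist}(e,W)^2+\eta_1^2\gamma_{\dim W}^2\big].$$

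Let $W$, of dimension $j$, attain the maximum. Write $e=e'+e''$ with $e'\in W$ and $e''\perp W$. Comparison with $\{0\}$ gives $|e'|\le\eta_1\gamma_j$. If $s\in\mathcal E$ has $\langle e'',s\rangle>0$, then comparison with $W+\mathbb Rs$ gives

$$\langle e'',s\rangle^2/\operatorname{dist}(s,W)^2\ge\eta_1^2(\gamma_{j+1}^2-\gamma_j^2).$$

Hence $\langle e'',s\rangle\ge\eta_1(2+\gamma_j)$ and $\langle e,s\rangle\ge2\eta_1$. Such vectors do not occur in $r$, so $\langle e'',r\rangle\le0$.

At almost every time, the derivative of $\Phi$ equals that of a maximising term. Thus $\dot\Phi\le2L\eta\sqrt\Phi$, and $|e|\le\sqrt\Phi=O(\tau)$. ∎

Lemmas 1 and 2 prove the upper bounds of Theorem 2.

### C. An Optimal Tracker for Two Channels

To attain (4), a tracker must respond quickly along long edges and average for a long time along short ones. The next lemma does both at once for a scalar signal. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Keeping one inequality for each level is borrowed from Kruzhkov's entropies [15].

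**Lemma 3.** Let $n\ge2$ and $l_1,\dots,l_N>0$. Let $b_0(t)\le\dots\le b_N(t)$ be bounded measurable levels, revealed as time passes, with $b_j-b_{j-1}\le l_j$. A scalar function $z$ with $\theta=z^{(n)}\in[b_0,b_N]$ is measured with error at most $\delta$, and a number $z_0$ within $\eta$ of $z^{(n-1)}(0)$ is given.

For every small enough period $h$, an index $k$ can be chosen from past data at each sampling instant, so that $\hat\theta(t)=b_k(t)$ satisfies

$$\int_I(\hat\theta-b_j)^\pm\le\int_I(\theta-b_j)^\pm+C\Big(\eta+\tau\sum_il_i^\alpha\Big) \tag{6}$$

for every time interval $I$, every $j$ and both signs. $\square$

*Proof.* Put $c_j=\kappa\tau\sum_{i\le j}l_i^\alpha$, where $\kappa$ will depend only on $n$. Take $h$ so small that

$$8h\sum_il_i\le\min_j(c_j-c_{j-1}). \tag{7}$$

A *candidate* at time $t$ is a function $z$ on $[0,t]$ that has $z^{(n)}\in[b_0,b_N]$ and lies within $\delta$ of the measurements. The true signal is a candidate, and restrictions of candidates are candidates.

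For a candidate, put $\theta=z^{(n)}$ and $e(t)=z^{(n-1)}(t)-z_0-\int_0^t\hat\theta$. For each opening time $s\le t$, define the *credits*

$$\beta_j^\pm(t)=c_N+(e(s)-c_j)^\pm+\int_s^t\big[(\theta-b_j)^\pm-(\hat\theta-b_j)^\pm\big].$$

They satisfy

$$\beta_j^+(t)-\beta_j^-(t)=e(t)-c_j. \tag{8}$$

Let $\underline\beta_j^\pm(t)$ be their infima over all candidates and opening times. We maintain two properties:

- (P1) $\underline\beta_j^\pm\ge0$ at all times;
- (P2) $\underline\beta_i^++\underline\beta_j^-\ge\frac12(c_j-c_i)$ for all $i,j$, at the sampling instants.

Both hold at time $0$, when every credit is at least $c_N$.

*1) Choice of the index.* By (P2), there is a number $\bar c$ with

$$c_j-2\underline\beta_j^-\le\bar c\le c_i+2\underline\beta_i^+\quad\text{for all }i,j.$$

Choose $k$ so that $c_k$ is nearest to $\bar c$. For $i<k$ we have $\bar c\ge(c_i+c_k)/2$, and symmetrically for $j>k$. Together with (P1), this gives

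$$\underline\beta_i^+\ge\tfrac14(c_k-c_i)^+,\qquad \underline\beta_j^-\ge\tfrac14(c_j-c_k)^+ . \tag{9}$$

*2) Preservation of (P1).* During the next step, $\beta_i^+$ does not decrease if $i\ge k$. If $i<k$, it loses at most $h\sum l_i$, which is covered by (7) and (9). The argument for $\beta_j^-$ is symmetric. Credits opened during the step start from at least $c_N$ and also remain nonnegative.

*3) Preservation of (P2).* By (P1), only $i<j$ needs attention. Put $R=c_j-c_i$. Suppose that at the next instant $t$ there are credits $\beta_i^+$ and $\tilde\beta_j^-$, belonging to candidates $z$ and $\tilde z$, whose sum $S$ has $S(t)<R/2$.

At the later of their opening times, $S\ge c_N\ge R$. There is therefore a last time $t_1<t$ with $S(t_1)=3R/4$, and $S\le3R/4$ on $[t_1,t]$.

By (8) and (P1), $\beta_i^+\ge e-c_i$ and $\tilde\beta_j^-\ge c_j-\tilde e$. Hence

$$(\tilde z-z)^{(n-1)}=\tilde e-e\ge R-S\ge R/4\quad\text{on }[t_1,t].$$

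But $|\tilde z-z|\le2\delta$. Taking the finite difference of order $n-1$ with step $(t-t_1)/(n-1)$ gives

$$R\,(t-t_1)^{n-1}\le2^{n+2}(n-1)^{n-1}\delta. \tag{10}$$

We now bound $t-t_1$ from below. At a sampling instant in $[t_1,t)$, let $k$ be the chosen index, $i'=\min(i,k)$ and $j'=\max(j,k)$. By (9),

$$c_{j'}-c_{i'}=(c_k-c_i)^++(c_j-c_k)^+\le4S\le3R.$$

During the following step, $S$ decreases at a rate of at most

$$(b_k-b_i)^++(b_j-b_k)^+=b_{j'}-b_{i'}\le l_{i'+1}+\dots+l_{j'} .$$

Since $l\mapsto l^\alpha$ is subadditive, this rate is at most $\Lambda=(3R/(\kappa\tau))^{1/\alpha}$. Between $t_1$ and the first sampling instant, $S$ loses at most $R/8$, by (7). Its total loss exceeds $R/4$, so $\Lambda(t-t_1)\ge R/8$. As $\Lambda^{n-1}=(3R/\kappa)^n/\delta$, we obtain

$$R\,(t-t_1)^{n-1}\ge8^{1-n}(\kappa/3)^n\delta .$$

For large $\kappa$ this contradicts (10), so (P2) persists.

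*4) Conclusion.* Apply (P1) to the true signal. The credits $\beta_0^+$ and $\beta_N^-$ opened at time $0$ give $|\int_0^t(\theta-\hat\theta)|\le2c_N+\eta$. Hence $|e|\le2c_N+2\eta$. The credits opened at the left end of $I$ now give (6). ∎

**Lemma 4.** Let $m=2$ and $n\ge2$. For every template $\mathcal P$ there is a tracker with error $C(\epsilon(\mathcal P)+\varrho)$, where $\varrho=\tau(1+\sum_i\ell_i^\alpha)$. $\square$

*Proof.* Put $P_t=F_t^{\mathcal P}$ and $t_k=kh$, with $h\le\tau^2$ small enough for the applications of Lemma 3 below. Let $Q_k$ be the convex set with support function $\int_{t_k}^{t_{k+1}}\sigma_{P_t}\,dt$. Superscripts $1,2$ denote coordinates.

*1) One sector of directions.* Let $\Sigma=\{p:|p^1|\le2p^2\}$. We construct points $Y_k$, computable at time $t_k$, with

$$|Y_k-x_n(t_k)|\le C\varrho,\qquad \langle p,Y_{k+1}-Y_k\rangle\le\sigma_{Q_k}(p)\quad(p\in\Sigma). \tag{11}$$

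The template divides $[-2,2]$ into fixed intervals, of lengths $\gamma_1,\dots,\gamma_{N-1}$, on which $q\mapsto\sigma_{P_t}(q,1)$ is affine. Let $b_1(t)\le\dots\le b_{N-1}(t)$ be the slopes. Each difference of consecutive slopes is the horizontal extent of an edge of $P_t$, so it is at most the corresponding $\ell_i$.

Add the levels $b_0=-(M+\omega)$ and $b_N=M+\omega$, and replace any zero bound by an arbitrarily small positive one. Lemma 3, applied to $z=x_1^1$, yields $\hat\theta$ satisfying (6) with remainder $C\varrho$. Define

$$\varphi_t(\theta)=\min_{|q|\le2}\big[\sigma_{P_t}(q,1)-q\theta\big]=\sigma_{P_t}(-2,1)+2\theta-\sum_{j=1}^{N-1}\gamma_j(\theta-b_j(t))^+ .$$

The weights $\gamma_j$ are constant and sum to $4$. Thus (6), which includes $j=0$ and $j=N$, gives

$$\Big|\int_I(\theta-\hat\theta)\Big|\le C\varrho,\qquad\int_I\big[\varphi_t(\theta)-\varphi_t(\hat\theta)\big]\le C\varrho$$

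on every interval $I$. Moreover, $\dot x_n\in P_t+L\eta\mathbb B$ implies $\dot x_n^2\le\varphi_t(\theta)+3L\eta$. Set

$$Y_k^1=\tilde x_n^1(0)+\int_0^{t_k}\hat\theta,\qquad Y_k^2=\min_{l\le k}\Big[\tilde x_n^2(t_l)+\int_{t_l}^{t_k}\varphi_t(\hat\theta)\Big].$$

The preceding inequalities control $Y_k^1$ and bound $Y_k^2$ from below. The choice $l=k$ bounds $Y_k^2$ from above. This proves the first part of (11). The second follows from $Y_{k+1}^2-Y_k^2\le\int_{t_k}^{t_{k+1}}\varphi_t(\hat\theta)$ and from $q\hat\theta+\varphi_t(\hat\theta)\le\sigma_{P_t}(q,1)$ for $|q|\le2$.

*2) Joining the sectors.* Repeat the construction for the four rotations of $\Sigma$ by right angles, obtaining $Y_{k,1},\dots,Y_{k,4}$. The interiors of these sectors cover $\mathbb R^2\setminus\{0\}$. Take a fixed smooth partition of unity $\chi_1,\dots,\chi_4$, homogeneous of degree zero and subordinate to them, and put

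$$H_k(p)=\sum_{\iota=1}^4\chi_\iota(p)\langle p,Y_{k,\iota}\rangle .$$

By (11), $H_{k+1}-H_k\le\sigma_{Q_k}$. On the unit circle, $H_k(p)-\langle p,x_n(t_k)\rangle$ and its first two derivatives are bounded by $C\varrho$.

A positively homogeneous function in the plane is convex if its restriction $g$ to the circle has $g+g''\ge0$. Hence, for a suitable constant $R=C\varrho$, the function $R|p|-H_k(p)$ is the support function of a nonempty compact convex set, which we call $-G_k$. It satisfies

$$G_k\subseteq x_n(t_k)+2R\,\mathbb B,\qquad -G_k\subseteq-G_{k+1}+Q_k .$$

Starting from any $g_0\in G_0$, we can therefore choose at time $t_{k+1}$ a point $g_{k+1}\in G_{k+1}$ with $g_{k+1}-g_k\in Q_k$.

*3) Following the points $g_k$.* These points are known exactly. Let $\pi_k=g_k-Z(t_k)$. Then $|\pi_0|\le C\varrho$ and $|\pi_{k+1}-\pi_k|\le Ch$. The definition of $\hat a$ gives

$$\langle\pi_k,\pi_{k+1}-\pi_k\rangle\le\epsilon(\mathcal P)h|\pi_k| .$$

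Thus $|\pi_{k+1}|^2\le(|\pi_k|+\epsilon(\mathcal P)h)^2+C^2h^2$. By induction,

$$|\pi_k|\le|\pi_0|+\epsilon(\mathcal P)kh+Ch\sqrt k .$$

Since $h\le\tau^2$ and the tracker's horizon is bounded, the last term is at most $C\tau$. Between sampling instants, $x_n-Z$ changes by at most $2Mh$. ∎

Every template has $\sum_i\ell_i^\alpha\ge(2\omega)^\alpha$, because some member has perimeter at least $2\omega$. Lemmas 1 and 4 therefore prove the upper bound in Theorem 1.

### D. Lower Bounds for All Controllers

From any controller that achieves a margin, we extract one convex set that constrains the geometry of the whole family. If $T=\infty$, we use only safety on $[0,1]$, and write $T=1$ in the formulas below.

**Lemma 5.** Let $\xi\le1/2$ be sufficient, and put $r=2(1+T)\xi$. There is a nonempty compact convex set $K\subseteq r\mathbb B$ such that

$$J_K(q_+,q_-)\ge s\Big[\langle q_+,a_+\rangle+\langle q_-,a_-\rangle-\sigma_D(q)-\frac{2r}{T}|q|\Big] \tag{12}$$

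for all $q_\pm\in\mathbb R^m$, where $q=q_++q_-$. Here $D$ is any finite Minkowski convex combination of members of $\mathcal D$, and $a_\pm\in D$ and $0<s\le T/2$ satisfy $s^n|a_+-a_-|\le\delta$. $\square$

*Proof. 1) A test system.* Let $\mathcal V=\mathcal D$, and let $\mathcal U=\Omega$ be a ball containing every $D+\mathbb B$. With $\Pi$ denoting metric projection, take

$$f=\Pi_v(d)-\Pi_{v+2\xi\mathbb B}(u),\qquad\mathcal X=2\xi\mathbb B .$$

Assumption 1 holds. We check that $0\in\Delta_\infty^\xi(\mathcal X\ominus\xi)$, which also covers the finite horizon.

Let $\psi=(\frac d{dt}+1)^{n-1}x_1$, a linear function of the state. From $x(0)=0$ we have $|x(t)|\le C\sup_{[0,t]}|\psi|$. Choose $u(t)$ to maximise $\langle\psi(kh),\cdot\rangle$ on $v(t)+2\xi\mathbb B$. Then $\langle\psi(kh),f+g\rangle\le-\xi|\psi(kh)|$. As long as $|\psi|\le\varepsilon\le1$, it follows that

$$\tfrac12\tfrac d{dt}|\psi|^2\le-\xi|\psi|+C\varepsilon^2+Ch .$$

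Take $\varepsilon$ small relative to $\xi$, and $h=\varepsilon^2$. The right side is then negative for $\varepsilon/2\le|\psi|\le\varepsilon$. So $|x|\le C\varepsilon\le\xi$ for all time.

Since $\xi$ is sufficient, some output feedback keeps $|x|\le2\xi$ from the origin. Write $a=\Pi_v(d)$, and let $I^n$ denote $n$-fold integration from $0$. The output is $\zeta=I^na+w$ minus a term determined by past values of $u$ and $v$. Hence $\hat a=\Pi_v(\Pi_{v+2\xi\mathbb B}(u))$ is a causal function of $(\zeta,v)$. It satisfies $\hat a(t)\in v(t)$ and $|\int_0^t(a-\hat a)|\le r$ on $[0,T]$.

*2) Winning sets.* Let $K_t$ be the set of $e\in\mathbb R^m$ for which some causal rule $(\zeta,v)\mapsto\hat a\in v$ guarantees

$$\Big|e+\int_0^{t'}(a-\hat a)\Big|\le r\quad\text{for all }t'\le t,$$

whenever $a\in v$ and $|\zeta-I^na|\le\delta$. Rules can be averaged, so $K_t$ is convex. It decreases with $t$, and $0\in K_t\subseteq r\mathbb B$ for $t\le T$.

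Write $D=\sum\mu_iD_i$ and $a_\pm=\sum\mu_ia_{\pm,i}$ with $a_{\pm,i}\in D_i$. On $[0,s)$, let $v$ cycle through the $D_i$ with time fractions $\mu_i$, and let $a_\pm(\cdot)$ take the corresponding values $a_{\pm,i}$. As the number of cycles grows, $I^n(a_+(\cdot)-a_-(\cdot))$ converges uniformly to $(a_+-a_-)t^n/n!$. It is eventually bounded by $2\delta$. The mean of the two functions $I^na_\pm(\cdot)$ is then a valid $\zeta$ for both.

Let $e\in K_{t+s}$. Its rule responds to this $\zeta$ with a signal whose mean $\bar a\in D$ is the same for both signs. Moreover,

$$e+s(a_\pm-\bar a)\in K_t .$$

Indeed, the rule can be continued after time $s$ by adding to any new record the Taylor polynomial of degree $n-1$ of $I^na_\pm(\cdot)$ at $s$. Pair these two points with $q_\pm$, use $\langle q,\bar a\rangle\le\sigma_D(q)$, and take the supremum over $e$. This gives

$$\sigma_{K_t}(q_+)+\sigma_{K_t}(q_-)-\sigma_{K_{t+s}}(q)\ge s\big[\langle q_+,a_+\rangle+\langle q_-,a_-\rangle-\sigma_D(q)\big].$$

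*3) Averaging.* Define $K$ by $\sigma_K=\frac2T\int_0^{T/2}\sigma_{K_t}\,dt$. Since $0\le\sigma_{K_t}(q)\le r|q|$,

$$\int_0^{T/2}\big[\sigma_{K_t}(q)-\sigma_{K_{t+s}}(q)\big]dt\le sr|q| .$$

Averaging the inequality of step 2 over $t\in[0,T/2]$ yields (12). ∎

The upper bounds show that $\xi^*\to0$, so the restriction $\xi\le1/2$ is harmless. Take $a_\pm$ at distance $\omega$, $q_\pm=\pm(a_+-a_-)/\omega$ and $s=(\delta/\omega)^{1/n}$. Then (12) gives

$$2r\ge\omega^\alpha\tau, \tag{13}$$

which completes Theorem 2(a).

*Proof of the lower bound in Theorem 1.* Put $\epsilon=8r/T$. For two directions $p,p'$ at an angle of at most $\pi/4$, let $\gamma(p,p')$ be the maximum, over $D\in\mathcal D$, of the distance from $D$ to the intersection of its two support lines. This is continuous in $p'\ne p$, and by (3) it is at most $\omega$ times the angle.

Starting at angle zero, obtain $p_{i+1}$ by rotating from $p_i$ until $\gamma(p_i,p_{i+1})=\epsilon$ or a multiple of $\pi/4$ is reached. One full turn produces a finite template. It has $\epsilon(\mathcal P)\le\epsilon$, because the distance to $D$ is largest at a vertex of $D^{\mathcal P}$.

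Call $i$ *regular* if $\gamma(p_{i-1},p_i)=\gamma(p_i,p_{i+1})=\epsilon$. At most $16$ indices are not regular. For regular $i$, applying (3) to the members that attain these maxima gives

$$\ell_i\ge\epsilon/\sin\phi_{i-1},\qquad\ell_i\ge\epsilon/\sin\phi_i .$$

Take $q_\pm$ as in (2). Then $|q|=\cot\phi_{i-1}+\cot\phi_i\le2\ell_i/\epsilon$, so $2r|q|/T\le\ell_i/2$.

Choose $D$ with $\lambda_i(D)=\ell_i$, and let $a_\pm\in D$ maximise $\langle q_\pm,\cdot\rangle$. These points lie on the two neighbouring edges of $D^{\mathcal P}$, so

$$|a_+-a_-|\le\Lambda_i:=\ell_{i-1}+\ell_i+\ell_{i+1}.$$

Let $s=(\delta/\Lambda_i)^{1/n}$. By (13), $\Lambda_i\ge\epsilon\ge c\tau$. Since $n\ge2$, we have $s\le T/2$ for small $\delta$. Now (2) and (12) give

$$\lambda_i(K)\ge\tfrac12\tau\,\ell_i\Lambda_i^{\alpha-1}.$$

The polygon $K^{\mathcal P}$ lies in a square of side $2r$, so $\sum_i\lambda_i(K)\le8r$. Each remaining index has $\tau\ell_i\Lambda_i^{\alpha-1}\le\tau(2\omega)^\alpha\le4r$, where terms with $\ell_i=0$ are read as zero. Therefore

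$$\tau\sum_i\ell_i\Lambda_i^{\alpha-1}\le80r .$$

By Hölder's inequality and subadditivity,

$$\sum_i\ell_i^\alpha\le\Big(\sum_i\ell_i\Lambda_i^{\alpha-1}\Big)^{\alpha}\Big(\sum_i\Lambda_i^\alpha\Big)^{1-\alpha},\qquad\sum_i\Lambda_i^\alpha\le3\sum_i\ell_i^\alpha .$$

As $\alpha\ge1/2$, it follows that $\tau\sum_i\ell_i^\alpha\le240r$. Hence $\Psi(\delta)\le C\xi$. ∎

### E. Margins Proportional to the Estimation Error

*Proof of Corollary 1.* Let $S_D$ be the length measure of $D$. It assigns to a set of unit normals the length of the corresponding part of the boundary, and is weakly continuous in $D$ [12, Ch. 4]. The edges account for the perimeter exactly when $S_D$ is purely atomic.

Suppose the stated conditions hold. Then every $S_D$ is dominated by the measure $\mu$ with atoms $\ell(p)$. By (3), $\lambda_i(D)$ is at most the $S_D$-measure of the closed arc $[p_{i-1},p_{i+1}]$. Each direction lies in at most three such arcs, so every template has $\sum_i\ell_i^\alpha\le3\sum_p\ell(p)^\alpha$. Refining the template makes $\epsilon(\mathcal P)$ tend to zero, so $\Psi=O(\tau)$.

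Conversely, suppose $\xi^*/\tau$ is bounded along a sequence $\delta\to0$. Theorem 1 gives templates with $\epsilon(\mathcal P)\to0$ and $\sum_j\ell_j^\alpha\le C'$. Renumber each so that the $\ell_j$ decrease, padding with zeros. Then $\ell_j\le(C'/j)^{1/\alpha}$, which is summable in $j$.

Along a subsequence, $p_j\to\bar p_j$ and $\ell_j\to\bar\ell_j$ for every $j$. By dominated convergence, the measures with masses $\ell_j$ at $p_j$ converge weakly to the measure $\bar\mu$ with masses $\bar\ell_j$ at $\bar p_j$. They dominate $S_{D^{\mathcal P}}$, so $S_D\le\bar\mu$ for every $D\in\mathcal D$. Thus each $S_D$ is purely atomic, and $\sum_p\ell(p)^\alpha\le\sum_j\bar\ell_j^\alpha\le C'$. ∎

*Proof of Theorem 2(c).* Suppose $\xi^*/\delta$ is bounded along a sequence $\delta\to0$. We construct an exact template.

Translate every member so that it contains $0$, which does not affect (12). Work in the span $V$ of the members, and project the sets $K$ of Lemma 5 onto $V$. The case $\dim V=1$ is immediate, so let $\dim V\ge2$.

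With sufficient margins $\xi=O(\delta)$, the sets $K/\delta$ are uniformly bounded. A subsequence converges to a compact convex set $K_*$. Taking $s=\delta/|a_+-a_-|$ in (12) and passing to the limit gives, for $a_+\ne a_-$,

$$J_{K_*}(q_+,q_-)\ge\frac{\langle q_+,a_+\rangle+\langle q_-,a_-\rangle-\sigma_D(q_++q_-)}{|a_+-a_-|}. \tag{14}$$

Choose an average $D_0$ of finitely many members that has interior in $V$. For $D\in\mathcal D$, put $D'=(D+D_0)/2$. Let $a_-$ be a boundary point of $D'$ with a unique outer unit normal $p$, and let $t\perp p$ be a unit vector in $V$. The tangent cone at $a_-$ is a half-space, so there are $a_+\in D'$ with $(a_+-a_-)/|a_+-a_-|\to t$. Applying (14) to $D'$ with $q_\pm=p\pm\varepsilon t$ gives

$$\sigma_{K_*}(p+\varepsilon t)+\sigma_{K_*}(p-\varepsilon t)-2\sigma_{K_*}(p)\ge\varepsilon .$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. The face of $K_*$ with normal $p$ then has width at least one in every direction of $V\cap p^\perp$. By John's ellipsoid theorem, its area is at least a positive constant depending only on $\dim V$. Since $K_*$ has finite surface area, all these normals $p$ lie in one finite set $\mathcal P$, independent of $D$.

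A convex body is the intersection of its supporting half-spaces at the boundary points with a unique normal [12, Sec. 2.2]. Hence $\mathcal P$ cuts out $D+D_0$ in $V$. If $a\in D^{\mathcal P}\cap V$, then $a+D_0\subseteq D+D_0$, and comparing support functions gives $a\in D$. Adding an orthonormal basis of $V^\perp$ and its negatives makes $\mathcal P$ exact. ∎

## IV. Examples

Throughout this section $m=2$ and $n\ge2$, and constants may depend on the example.

*Disturbances with a varying direction.* Let $E$ be a nonempty compact symmetric set of unit vectors. Let $\mathcal D$ consist of the centred unit segments with normals in $E$. Write $N(\epsilon)$ for the least number of arcs of length $\epsilon$ that cover $E$.

Suppose a normal in $E$ lies between consecutive template directions, at angles $\phi\le\phi'$ from them. On that side of the segment, the template adds a triangle of height $1/(\cot\phi+\cot\phi')\asymp\phi$. The edge with the nearer normal has length at least $1/2$. Thus the directions with $\ell_i\ge1/2$ form a $C\epsilon(\mathcal P)$-net of $E$. Conversely, an $\epsilon$-net together with the eight fixed directions is a template with error $O(\epsilon)$. Theorem 1 gives

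$$\xi^*(\delta)\asymp\inf_{\epsilon>0}\big\{\epsilon+\delta^{1/n}N(\epsilon)\big\}.$$

If $N(\epsilon)\asymp\epsilon^{-s}$, then

$$\xi^*(\delta)\asymp\delta^{1/(n(1+s))}.$$

Finite sets give $s=0$, and arcs give $s=1$. The angles $0$ and $j^{-\beta}$, $j\ge1$, with their opposites, give $s=1/(1+\beta)$ for any $\beta>0$. So every exponent in $[1/(2n),1/n]$ occurs.

*Fixed disturbance sets.* Consider the convex hull of the points of the unit circle at angles $0$ and $2^{-j}$, $j\ge1$. It is not a polygon, but it satisfies Corollary 1. Theorem 2(c) therefore does not extend to $n\ge2$.

For a disc, a template with largest angle $\phi$ has $\epsilon(\mathcal P)\asymp\phi^2$ and $\sum_i\ell_i^\alpha\ge c\phi^{-1/n}$, and equal spacing attains this order. Formula (4) then evaluates to the order $\delta^{2/(2n+1)}$.

*Actuator misalignment.* The test system of Lemma 5 switches between shapes through $v$. The worst exponent also occurs without any external signal. Let $T<\infty$ and

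$$f=u+d_0u^\perp+d,\qquad|u|\le1,\quad|d|\le1,\quad|d_0|\le\kappa,$$

where $u^\perp$ is $u$ turned by a right angle and $0<\kappa\le1$. For $n=2$, this is a planar double integrator with wind and an error in the direction of thrust.

The state feedback $u=-x_n(kh)/|x_n(kh)|$, with $u=0$ when $x_n(kh)=0$, gives $\langle x_n(kh),f\rangle\le0$. From the origin it keeps $|x_n|^2\le Ch$, so the state can be held in an arbitrarily small ball.

Now take any output feedback, and divide time into blocks of length $\tau$. We argue as in balancing games [16]. If $x_n=e$ at the start of a block, let $d$ be a unit vector along $e$ and let $d_0=\pm\kappa$. Within the block, $d_0$ changes $x_1$ by at most $\kappa\tau^n\le\delta$, and the noise can cancel this change. The mean input $\bar u$ is then the same for both signs. Since $\langle e,d+\bar u\rangle\ge0$ and $|d+\bar u|+|\bar u|\ge1$,

$$\max_\pm\big|e+\tau(d+\bar u)\pm\tau\kappa\bar u^\perp\big|^2\ge|e|^2+\tau^2\big(|d+\bar u|^2+\kappa^2|\bar u|^2\big)\ge|e|^2+\tfrac12\kappa^2\tau^2 .$$

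After $\lfloor T/\tau\rfloor$ blocks, $|x_n|\ge\frac12\kappa\sqrt T\,\delta^{1/(2n)}$. This matches the upper bound of Theorem 2(a). For the double integrator, the velocity can be estimated to within $O(\delta^{1/2})$, yet the required margin has order $\delta^{1/4}$.

## V. Conclusions

For two-channel systems in normal form with $n\ge2$, formula (4) gives the least worst-case margin for transferring safety to noisy output feedback, up to constants that do not depend on the shapes of the uncertainty sets. The state feedback problem is solved in its original dimension, and its solution is run unchanged on a model. After the short initial interval, the system stays within the margin of an admissible state feedback trajectory. Other specifications that tolerate this deviation and delay are therefore transferred as well.

We have not determined the exact order for general families when $m\ge3$ or $n=1$; there, Theorem 2 gives bounds and, for $n=1$, the criterion for a proportional margin. We also do not know whether (4) remains necessary for every family when the shape may depend only on the input. Finally, the tracker of Lemma 3 uses the whole measurement history, and a finite-memory version would be needed for implementation.
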